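# When Does Full-Bayesian Matrix Factorization Dominate Maximum Likelihood? Two Factors versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing a matrix as a product of factors can regularize Bayesian estimation even when the priors on the factors are flat. We study when this *model-induced regularization* improves on maximum likelihood (ML) for every true matrix. We consider a fully observed $L\times M$ matrix, $L\le M$, in Gaussian noise of known variance, and assume that all inner dimensions are at least $L$. For any number of factors, we find the flat limit of the exact posterior mean under Gaussian priors. It is a weighted average of projections onto rotated staircase subspaces.

With two factors of inner dimension $H$, this estimator dominates ML whenever $L+1\le H\le L+M-2$. For square matrices this condition is also necessary. The choice $H=L$ dominates ML when $M\ge 2L+5$. With three or more factors, the estimator is not minimax if $L$ is large and $M$ and two inner dimensions are at most $(1+\varepsilon)L$, where $\varepsilon>0$ is an absolute constant. Thus, for large square matrices and equal inner dimensions, dominance needs exactly one redundant dimension with two factors, and of order $L$ redundant dimensions at every greater depth.

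**Keywords:** matrix factorization, full Bayes, model-induced regularization, James-Stein shrinkage, minimaxity, deep linear network

## 1. Introduction

In Bayesian *matrix factorization* (MF), priors are placed on the factors of an unknown matrix. Many factorizations give the same product, so flat priors on the factors need not be flat on the product. This paper asks when the resulting shrinkage is uniformly beneficial.

### 1.1 Model-Induced Regularization

Nakajima and Sugiyama (2011) showed that *variational Bayesian* (VB) MF with flat priors applies positive-part James-Stein shrinkage to each singular value. They named the effect *model-induced regularization*. They asked whether the dominance over ML known for vectors extends to matrices, and whether the gap between VB and *full-Bayesian* (FB) estimation helps or harms.

The VB solution was later found in closed form (Nakajima et al., 2013). Its dominance can be examined with the risk formula of Efron and Morris (1972), as we do in Section 4.2. The FB estimator, in which the effect of the model is free of approximation error, was evaluated by Nakajima and Sugiyama (2011) only numerically and only for scalars.

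### 1.2 Non-identifiable Models and Shrinkage Priors

The amount of prior mass that MF places near a low-rank matrix is well understood. Its exponent, the learning coefficient, was found by Aoyagi and Watanabe (2005) for two factors and by Aoyagi (2024) for any depth. Lehalleur and Rimányi (2024) expressed it through an integer program, and Tian (2026) obtained small-ball asymptotics for the product. These quantities do not determine the maximum risk. Watanabe and Amari (2003) studied true parameters near a singularity for a model with one hidden unit.

On the decision-theoretic side, Stein (1981) showed that superharmonic priors give minimax estimators. Matsuda and Komaki (2015) proved that $\det(UU^\top)^{-(M-L-1)/2}$ is superharmonic, and Li et al. (2024) constructed further such priors. Those priors were designed for minimaxity, whereas ours is dictated by the model. It coincides with the Matsuda-Komaki prior for two factors with $H=L+1$ and $M\ge 2L$, so dominance in that case is their result.

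### 1.3 Our Contribution

We first derive the flat-prior FB estimator for any number of factors (Theorem 1). We then prove the following.

- With two factors, one redundant inner dimension gives dominance for all $L\le M$ with $M\ge3$. Without redundancy, dominance holds if $M\ge2L+5$ and fails if $M\le L+1$ (Theorem 2).
- At any depth, $\min\{L,(M-1)/2\}$ redundant dimensions suffice, unless the model is so wide that the estimator equals ML (Theorem 3).
- At every depth of at least three, redundancy proportional to $L$ is necessary for large, nearly square matrices with equal inner dimensions (Theorem 4).

We assume throughout that no entry is missing and that the noise is Gaussian with known variance. We also assume that no inner dimension is below $L$. The model then imposes no rank constraint, so all regularization is model-induced.

### 1.4 Organization

Section 2 sets up the problem. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

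## 2. Full-Bayesian Matrix Factorization

### 2.1 Formulation

We observe
$$V=U+\mathcal E\in\mathbb R^{L\times M},\qquad \nu=M-L\ge0,$$
where $\mathcal E$ has independent standard normal entries. The model with $N\ge2$ factors is
$$U=B_1B_2\cdots B_N,\qquad B_l\in\mathbb R^{H_{l-1}\times H_l},\quad H_0=L,\quad H_N=M.$$
The *inner dimensions* are $H_1,\dots,H_{N-1}$. We write $H$ for the smallest of them and assume $H\ge L$. The ML estimator is then $V$.

The entries of $B_l$ have independent $\mathcal N(0,c_l^2)$ priors. The posterior mean of $U$ depends only on $c=c_1\cdots c_N$. We call its limit as $c\to\infty$ the *FB estimator* $\widehat U$.

### 2.2 Risk and Dominance

Let $\|\cdot\|$ be the Frobenius norm and let $R(U)=\mathbb E\|\widehat U-U\|^2$. The ML estimator is minimax with constant risk $LM$. Hence $\widehat U$ is *minimax* if and only if $R\le LM$ everywhere. It *dominates* ML if, in addition, $R<LM$ somewhere. Whenever we prove dominance, we obtain $R(U)<LM$ for every $U$.

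## 3. Analysis of the FB Estimator

### 3.1 The Flat Limit

To each factor $l=1,\dots,N$, attach the *ray* of integers
$$H_l-L+1,\quad H_l-L+2,\quad\dots$$
Pool the $N$ rays, keeping repetitions, and let $\ell_1\le\dots\le\ell_L$ be the $L$ smallest numbers. We call them the *levels*. Put
$$s_k=\nu+k-\ell_k,\qquad s_0=0,\qquad |s|=\sum_{k=1}^L s_k.$$
We have $\ell_1\le\nu+1$, and consecutive levels differ by $0$ or $1$. Therefore $0\le s_1\le\dots\le s_L$. Define the *staircase subspace*
$$\mathcal S=\{X\in\mathbb R^{L\times M}: X_{kj}=0\text{ for }j\le s_k\}.$$

For orthogonal matrices $O$ and $Q$ of sizes $L$ and $M$, let $P_{O,Q}$ be the orthogonal projection onto $O\mathcal SQ$. Let $O_k$ consist of columns $k,\dots,L$ of $O$. Integrals over $O$ and $Q$ use Haar probability measure. The following theorem is proved in Appendix A.

**Theorem 1** *For every $V$, the flat limit exists and is*
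$$\widehat U=\frac1{m(V)}\iint (P_{O,Q}V)\,e^{-\|V-P_{O,Q}V\|^2/2}\,dO\,dQ=V+\nabla\log m(V),$$
*where*
$$m(V)=\iint e^{-\|V-P_{O,Q}V\|^2/2}\,dO\,dQ. \tag{1}$$
*It is the generalized Bayes estimator for the prior density*
$$\pi(U)=\int\prod_{k=1}^L\det(O_k^\top UU^\top O_k)^{-(s_k-s_{k-1})/2}\,dO, \tag{2}$$
*whose marginal density is proportional to $m$.*

By (1), the first two derivatives of $\log m$ grow at most polynomially. Stein's (1981) identity therefore gives
$$R(U)=LM+\mathbb E\left[2\frac{\Delta m}{m}-\|\nabla\log m\|^2\right]. \tag{3}$$

**Corollary 1** *We have $R(0)=LM-|s|$. Moreover, $\widehat U\equiv V$ if and only if $H\ge L+M-1$.*

*Proof.* Each integrand in (1), and hence $m$, satisfies $\Delta m+V\cdot\nabla m=-|s|m$. At $U=0$, integration by parts gives $\mathbb E[V\cdot\nabla\log m]=\mathbb E\,\Delta\log m$. So the expectation in (3) is $-|s|$, and $\widehat U\equiv V$ exactly when $|s|=0$. This means $\ell_L=M$. The last ray has $L-1$ members below $M$, so $\ell_L=M$ exactly when no other ray starts below $M$. ∎

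### 3.2 Two Factors

The next two theorems are proved in Appendix C.

**Theorem 2** *Let $N=2$.*

*(a) If $L+1\le H\le L+M-2$, then $\widehat U$ dominates ML.*

*(b) If $H=L$ and $M\ge2L+5$, then $\widehat U$ dominates ML.*

*(c) If $H=L$ and $2\le M\le L+1$, then $\widehat U$ is not minimax.*

Together with Corollary 1, this settles the square case: for $L=M$ and $H\ge L$, two factors give dominance if and only if $L+1\le H\le2L-2$.

### 3.3 Three or More Factors

Enough redundancy gives dominance regardless of depth.

**Theorem 3** *For any $N\ge2$, the estimator $\widehat U$ dominates ML if*
$$L+\min\{L,(M-1)/2\}\le H\le L+M-2.$$

For nearly square matrices, the order of this requirement cannot be reduced once there is a third factor. The proof is in Appendix D.

**Theorem 4** *There are absolute constants $\varepsilon>0$ and $L_0$ with the following property. Let $N\ge3$ and $L\ge L_0$. Suppose that $M$ and at least two of the inner dimensions are at most $(1+\varepsilon)L$. Then $\widehat U$ is not minimax.*

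**Corollary 2** *Let $L=M\ge\max\{L_0,3\}$, and let all inner dimensions equal $H\ge L$. The smallest $H$ for which $\widehat U$ dominates ML is $L+1$ when $N=2$. For every $N\ge3$, it lies in $\big((1+\varepsilon)L,\ 3L/2\big]$.*

The difference between the two cases appears in the numbers
$$\kappa_k=(2-\ell_k)s_k+\sum_{i<k}s_i, \tag{4}$$
which govern $\Delta\pi$. With two factors, $\kappa_k=(L+1-H)s_k$. With three nearly square factors, $\kappa_k$ grows like $k^2/9$.

A positive Laplacian alone does not rule out minimaxity, because (3) also has a negative term. To compare the two terms, the proof of Theorem 4 uses spectra that are spread over many scales, with squared singular values growing cubically.

## 4. Illustration

### 4.1 Small Examples

For $L=M=H=1$, Corollary 1 gives $\widehat U=V$. The slight FB shrinkage computed in Section 4.4 of Nakajima and Sugiyama (2011) is therefore due to the finite prior variances used there. It vanishes in the flat limit.

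If $UU^\top=I$, symmetry and Lemmas 5 and 6 below give
$$\lim_{t\to\infty}t^2\big(R(tU)-LM\big)=2\sum_k\kappa_k-\frac{|s|^2}{L}. \tag{5}$$
This is an explicit test for failure. The table shows $L=M=5$, where the ML risk is $25$.

| $N$ | Inner dimensions | $s$ | $R(0)$ | Conclusion |
|---|---|---|---|---|
| 2 | 5 | (0,1,1,2,2) | 19 | not minimax (Theorem 2) |
| 2 | 6 | (0,0,1,1,2) | 21 | dominates ML (Theorem 2) |
| 4 | 6, 6, 6 | (0,0,1,2,3) | 19 | not minimax, as (5) equals $4/5$ |
| 4 | 7, 7, 7 | (0,0,0,1,2) | 22 | dominates ML (Theorem 3) |
| any | all at least 9 | 0 | 25 | equals ML |

The constant $\varepsilon$ from our proof is very small. At large depth, (5) gives a more substantial range. For example, minimaxity fails for $L=M=100$, $N\ge90$, and all inner dimensions equal to $110$.

### 4.2 Comparison with VB

The flat-prior VB estimator with $H=L$ replaces each singular value $\gamma$ of $V$ by $(\gamma-M/\gamma)_+$. This estimator is Lipschitz, and it equals $V-M(VV^\top)^{-1}V$ when all singular values are large. For $U$ of full rank, the Efron-Morris risk formula therefore gives
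$$t^2\big(R^{\mathrm{VB}}(tU)-LM\big)\to M(2L+2-M)\operatorname{tr}(UU^\top)^{-1}.$$
So VB is not minimax when $M\le2L+1$. For all of these shapes with $M\ge3$, two-factor FB with $H=L+1$ dominates ML.

## 5. Conclusion

Model-induced regularization persists under exact inference, and its flat limit has an explicit form. With two factors and one redundant dimension, it never increases the risk. With three or more factors, the same guarantee for large square matrices requires redundancy proportional to the size.

Several cases remain open: two factors with $H=L$ and $L+2\le M\le2L+4$, the range between Theorems 3 and 4, and inner dimensions below $L$.

## Appendix A. Proof of Theorem 1

We use the Bartlett decomposition and the standard Jacobians for Gram and Cholesky factors (Muirhead, 1982, Chapters 2 and 3). Triangular matrices are $L\times L$, upper triangular, and have positive diagonal. Put
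$$d\tau(T)=\prod_kt_{kk}^{\ell_k-1}\,dT.$$

### A.1 Three Descriptions of One Measure

For $X\in\mathcal S$, write $XX^\top=TT^\top$ by orthogonalizing from the last row upward. Row $k$ ranges over a space of dimension $M-s_k$ that contains the $L-k$ later rows. Its coordinates in their span are the $t_{ki}$ with $i>k$. The remaining component has dimension $\ell_k$ and length $t_{kk}$. Thus Lebesgue measure on $\mathcal S$ maps to a multiple of $\tau$.

On all of $\mathbb R^{L\times M}$, the same computation has $\nu+k$ in place of $\ell_k$. So $\prod_kt_{kk}^{-s_k}dX$ also maps to a multiple of $\tau$. The average of this density over left rotations is (2).

A measure invariant under rotations on both sides is determined by its singular values. Hence the following three measures are proportional:

- the measure $\pi(U)\,dU$;
- the average over $O,Q$ of Lebesgue measure on $O\mathcal SQ$;
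- the image of $d\tau\,dO\,dQ$ under $(T,O,Q)\mapsto O[T,0]Q$.

The second description gives (1) and the formula for the posterior mean. It remains to show that the prior converges to the third.

### A.2 A Triangular Representation of the Prior

For independent positive definite random matrices $S,S'$ with conjugation-invariant laws, let $S\boxtimes S'$ denote the law of $S^{1/2}S'S^{1/2}$. This operation corresponds to multiplying independent square matrices that are invariant on both sides, so it is associative. It is commutative because $SS'$ and $S'S$ have the same eigenvalues (compare Ipsen and Kieburg, 2014).

Let $\mathcal W_n$ be a standard $L\times L$ Wishart matrix with $n$ degrees of freedom. Conditioning on successive factors gives
$$c^{-2}UU^\top\sim\mathcal W_{H_1}\boxtimes\dots\boxtimes\mathcal W_{H_N}.$$
Deleting one column in the polar decomposition of a Gaussian $L\times(n+1)$ matrix gives
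$$\mathcal W_n\sim\mathcal W_{n+1}\boxtimes(I-vv^\top).$$
Here $v$ has density proportional to $(1-\|v\|^2)^{\ell/2-1}$ on the unit ball, with $\ell=n-L+1$.

Let $e_l$ be the number of levels taken from ray $l$, breaking ties in any way. Apply the last identity $e_l$ times to factor $l$. This splits off $L$ matrices $I-v_kv_k^\top$ with parameters $\ell_k$, and leaves the matrices $\mathcal W_{H_l+e_l}$.

To combine the former, set
$$S_{L+1}=I,\qquad g_k=S_{k+1}^{1/2}v_k,\qquad S_k=S_{k+1}-g_kg_k^\top.$$
With $G=(g_1,\dots,g_L)$, the matrix $S_1=I-GG^\top$ has the same eigenvalues as $I-G^\top G$, which we write as $TT^\top$. Comparing trailing minors gives $\det S_k=\prod_{i\ge k}t_{ii}^2$, so $1-\|v_k\|^2=t_{kk}^2$. Hence $G$ has density proportional to
$$\prod_k(\det S_{k+1})^{-1/2}\,t_{kk}^{\ell_k-2}=\prod_kt_{kk}^{\ell_k-k-1}.$$
Passing from $G$ to $G^\top G$ contributes $\det(G^\top G)^{-1/2}$, and passing to $T$ contributes $\prod_kt_{kk}^k$. The law of $T$ is therefore proportional to $h\,d\tau$, where
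$$h(T)=\det(I-TT^\top)^{-1/2}\,\mathbf 1\{\|T\|_{\rm op}<1\}.$$

Let $T'=T_1\cdots T_N$ be the product of independent Bartlett factors of the $\mathcal W_{H_l+e_l}$. The entry $(T_l)_{kk}$ is a chi variable with $H_l+e_l-L+k$ degrees of freedom. The entries above the diagonal are standard normal, and all entries are independent. The law of $T'T'^\top$ is the $\boxtimes$-product of these Wishart laws. Thus **the singular values of $U$ have the same law as those of $cTT'$.**

### A.3 Passing to the Limit

Let $g$ be measurable with $|g(X)|\le Ce^{-\|X\|^2/4}$, and let $D=LM-|s|$. The substitution $X=cTT'$ has
$$d\tau(X)=c^D\prod_k(t'_{kk})^{\ell_k+k-1}\,d\tau(T).$$
Consequently $\mathbb E\,g(cTT')$ is a fixed multiple of
$$c^{-D}\,\mathbb E\Big[J_c(T')\prod_k(t'_{kk})^{-(\ell_k+k-1)}\Big],\qquad J_c(T')=\int g(X)\,h(XT'^{-1}/c)\,d\tau(X). \tag{6}$$

We first show that
$$\sup_Y\int e^{-\|X\|^2/4}\,h(XY)^{3/2}\,d\tau(X)<\infty, \tag{7}$$
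where $Y$ ranges over triangular matrices. Under the finite measure $e^{-\|X\|^2/4}d\tau$, the row lengths $\varrho_k$ are independent scaled chi variables, independent of the row directions. Taking Schur complements row by row gives
$$h(XY)=\prod_k(1-q_k\varrho_k^2)^{-1/2}\,\mathbf 1\{q_k\varrho_k^2<1\},$$
where $q_k\ge0$ depends only on $Y$, the directions, and the later rows. The quantity $\mathbb E[(1-q\varrho_k^2)^{-3/4};\,q\varrho_k^2<1]$ is bounded in $q$, because $\log\varrho_k$ has a bounded density. Integrating $\varrho_1,\varrho_2,\dots$ in turn proves (7).

The weight in (6) changes the density of $(T_l)_{kk}$ to a multiple of $t^{\delta_{lk}-1}e^{-t^2/2}$, where
$$\delta_{lk}=(H_l-L+e_l+1)-\ell_k\ge0.$$
The inequality holds because the bracket is the first unused member of ray $l$.

Call a diagonal entry *critical* if $\delta_{lk}=0$. Let $t_1,\dots,t_r$ be the critical entries, and write $t_j=c^{-y_j}$. Their measure is
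$$(\log c)^r\prod_j\exp(-c^{-2y_j}/2)\,dy_j.$$
The product of exponentials tends almost everywhere to the indicator of the positive orthant. The other entries, denoted by $\omega$, carry a finite measure with Gaussian tails.

The entries of $T'^{-1}$ are polynomials in the $c^{y_j}$, with coefficients rational in $\omega$. For almost every $(y,\omega)$, it follows that $\|T'^{-1}\|=c^{\Phi(y)+o(1)}$, where $\Phi$ is a fixed maximum of finitely many linear forms. The diagonal entries show that $\Phi(y)\ge\max_jy_j$ on the positive orthant. So $\{y>0:\Phi(y)<1\}$ has finite positive volume. If $r=0$, we take $\Phi=0$ and this volume to be $1$.

For invertible $X$, the function $h(XT'^{-1}/c)$ tends to $1$ if $\Phi<1$ and to $0$ if $\Phi>1$. The bound (7) gives uniform integrability in $X$. Hence, almost everywhere,
$$J_c\to\mathbf 1\{\Phi<1\}\int g\,d\tau.$$

To dominate the integral over $(y,\omega)$, note that $h\ne0$ requires $x_{kk}<ct'_{kk}$ for all $k$. Hölder's inequality and (7) give
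$$|J_c|\le C\min\{1,\,c\min_jt_j\}^{1/3}\prod_{l,k}\big(1+(T_l)_{kk}\big).$$
The Gaussian factors absorb the last product. For $c\ge e$, the remaining dependence on $y$ is bounded by the integrable function
$$\min\{1,e^{(1-\max_jy_j)/3}\}\prod_{j:\,y_j<0}\exp(-e^{-2y_j}/4).$$
By dominated convergence,
$$c^D(\log c)^{-r}\,\mathbb E\,g(cTT')\to C_0\int g\,d\tau,$$
where $0<C_0<\infty$ does not depend on $g$.

Apply this to the rotation averages of $e^{-\|V-U\|^2/2}$ and $Ue^{-\|V-U\|^2/2}$, and take the ratio. Together with Section A.1, this proves the theorem. ∎

## Appendix B. Two Lemmas

On matrices of full rank, $\pi$ is smooth and positive. There we define
$$\mathcal Q(U)=2\frac{\Delta\pi}{\pi}-\|\nabla\log\pi\|^2.$$

**Lemma 5** *If $U$ has full rank, then $t^2(R(tU)-LM)\to\mathcal Q(U)$ as $t\to\infty$. In particular, minimaxity implies $\mathcal Q\le0$.*

*Proof.* By Section A.1, $\pi$ is locally integrable and homogeneous of degree $-|s|$. Up to a constant, $Y\mapsto t^{|s|}m(tY)$ is the convolution of $\pi$ with a Gaussian of variance $t^{-2}$. This converges to $\pi$ in $C^2$ near $U$. Hence $t^2$ times the bracket in (3) tends to $\mathcal Q(U)$, uniformly on $\|\mathcal E\|\le\sqrt t$. By (1), the bracket is at most $2|s|+3\|V\|^2$ in absolute value. The complementary event has exponentially small probability and is therefore negligible. ∎

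Write $W=UU^\top$, and let $F$ be the integrand of (2). Put
$$\Pi_k=O_k(O_k^\top WO_k)^{-1}O_k^\top,\qquad\Pi_{L+1}=0.$$
For a sequence $\phi=(\phi_1,\dots,\phi_L)$, with $\phi_0=0$, define
$$A_\phi=\sum_k(\phi_k-\phi_{k-1})\Pi_k=\sum_k\phi_k(\Pi_k-\Pi_{k+1}).$$
At $W=\operatorname{diag}(w)$, write
$$[\phi]_j=\frac1\pi\int(A_\phi)_{jj}\,F\,dO,\qquad a_j=[s]_j,\qquad\partial_j=\frac{\partial}{\partial w_j}.$$

**Lemma 6**

*(i) The map $\phi\mapsto[\phi]_j$ is linear and order preserving. Also $[1]_j=1/w_j$ and $\sum_jw_j[\phi]_j=\sum_k\phi_k$.*

*(ii) The function $\log\pi$ is symmetric and convex in $w$, and $a_j=-2\partial_j\log\pi\ge0$. Consequently $w_l\le w_j$ implies $a_l\ge a_j$, and $\|\nabla\log\pi\|^2=\sum_jw_ja_j^2$.*

*(iii) If $\phi$ is nonnegative and nondecreasing, then $\pi[\phi]_j$ is log-convex in $w_j$.*

*(iv) We have $\Delta\pi/\pi=\sum_j[\kappa]_j$. If all $\kappa_k\le0$, then $\Delta m\le0$.*

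*(v) Let $u_j=w_j[\phi]_j$ and $\phi^*_k=(\nu+1-\ell_k)\phi_k+\sum_{i<k}\phi_i$. If the $w_j$ are distinct, then*
$$\frac{2\,\partial_j(\pi u_j)}{\pi}+\sum_{l\ne j}\frac{u_j-u_l}{w_j-w_l}=-[\phi^*]_j. \tag{8}$$

*Proof.* The matrices $W^{1/2}\Pi_kW^{1/2}$ are nested orthogonal projections of ranks $L-k+1$. This gives (i) and the identity $A_\phi WA_\psi=A_{\phi\psi}$. We also have
$$d\log F=-\tfrac12\operatorname{tr}(A_s\,dW),\qquad d\Pi_k=-\Pi_k\,dW\,\Pi_k. \tag{9}$$

(ii) Put $\alpha_k=s_k-s_{k-1}\ge0$. Since $\log\det$ is concave, $F$ is log-convex in $W$. Integrals of log-convex functions are log-convex. The derivative follows from (9), and the ordering of the $a_j$ follows from symmetry and convexity.

(iii) Adding $\delta$ to $w_j$ multiplies the $k$-th determinant in (2) by $1+\delta(\Pi_k)_{jj}$. It divides $(\Pi_k)_{jj}$ by the same factor. So each $F(\Pi_k)_{jj}$ is log-convex in $w_j$, and $\pi[\phi]_j$ is a nonnegative mixture of these functions.

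(iv) We have $\nabla F=-FA_sU$. Taking the divergence with (9) gives
$$\frac{\Delta F}{F}=\operatorname{tr}(A_sWA_s)-M\operatorname{tr}A_s+\sum_k\alpha_k\big\{\operatorname{tr}(\Pi_kW\Pi_k)+\operatorname{tr}\Pi_k\operatorname{tr}(W\Pi_k)\big\}. \tag{10}$$
This equals $\operatorname{tr}A_{s^2}-\sum_k\alpha_k(\nu+k-2)\operatorname{tr}\Pi_k$. Summation by parts turns it into $\operatorname{tr}A_\kappa$, which proves the formula.

For the second claim, we use the regularization of Matsuda and Komaki (2015). Define $F$ and $\Pi_k$ with $W+\delta I$ in place of $W$. Equation (10) still holds. Replacing each explicit $W$ in (10) by $W+\delta I$ can only increase its right side, and yields $\operatorname{tr}A_\kappa\le0$. The regularized priors are thus superharmonic, and so are their Gaussian convolutions. As $\delta\downarrow0$, the convolutions increase to a multiple of $m$, so $m$ is superharmonic.

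(v) Let $\partial_{pq}$ be the derivative in $W$ along $e_pe_q^\top+e_qe_p^\top$. For a matrix field $Y$, put $(\operatorname{Div}Y)_{pr}=\sum_q\partial_{pq}Y_{qr}$. By (9),
$$\begin{aligned}F^{-1}\operatorname{Div}(FW\Pi_k)&=-A_sW\Pi_k+(L+1)\Pi_k-\Pi_kW\Pi_k-\operatorname{tr}(W\Pi_k)\Pi_k\\&=-A_sW\Pi_k+(k-1)\Pi_k.\end{aligned}$$
Multiplying by $\phi_k-\phi_{k-1}$ and summing gives $\operatorname{Div}(FWA_\phi)=-FA_{\phi^*}$.

The field $Y=\int FWA_\phi\,dO$ is equivariant under orthogonal conjugation. At diagonal $W$ it equals $\operatorname{diag}(\pi u_j)$. Hence $\partial_{jj}Y_{jj}=2\partial_j(\pi u_j)$, and $\partial_{jl}Y_{lj}=\pi(u_j-u_l)/(w_j-w_l)$ for $l\ne j$. This proves (8). ∎

## Appendix C. Proofs of Theorems 2 and 3

In every case where dominance is claimed, $|s|>0$ by Corollary 1. The bracket in (3) is continuous and equals $-2|s|$ at $V=0$. If it is nonpositive everywhere, then $R(U)<LM$ for every $U$. Throughout this appendix, put $d=H-L$.

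### C.1 Theorem 2(a) and Theorem 3

For $N=2$, we show by induction that
$$\kappa_k=(1-d)s_k. \tag{11}$$
For $k=1$, either $s_1=0$ or $\ell_1=d+1$, and (11) follows from (4). There are two cases in the induction step.

- If $\ell_{k+1}=\ell_k+1$, then neither $s_k$ nor $\kappa_k$ changes.
- If $\ell_{k+1}=\ell_k=\ell$, then both rays contain $\ell$. Counting smaller levels gives $k-1=(\ell-1-d)+(\ell-1-\nu)$, so $s_k=\ell-1-d$. Now $s_k$ increases by $1$, and $\kappa_k$ increases by $s_k+2-\ell=1-d$.

This proves (11). Lemma 6(iv) then gives Theorem 2(a).

Now let $N$ be arbitrary. If $\ell_k\le d$, the first $k$ levels all come from the last ray, and $s_k=0$. So $s_k>0$ implies $d+1\le\ell_k<\nu+k$. The number $p$ of positive $s_k$ is therefore at most $\min\{L,M-d-1\}$. Under the hypothesis of Theorem 3, this is at most $d$. Since $s$ is nondecreasing, (4) gives
$$\kappa_k\le(1-d)s_k+(p-1)s_k\le0.$$
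Lemma 6(iv) proves Theorem 3. ∎

### C.2 Theorem 2(b)

**Lemma 7** *Let $K$ be positive definite and $w>0$. Suppose that $x\in\mathbb R^n$ has density proportional to $(1-x^\top Kx)^{-1/2}e^{-w\|x\|^2/2}$ on $\{x^\top Kx<1\}$. Then $w\,\mathbb E\,xx^\top\preceq\frac54I$.*

*Proof.* In an eigenbasis of $K$, the coordinates are uncorrelated by sign symmetry. Each has a conditional density of the same form, so it suffices to take $n=1$.

Substitute $x=K^{-1/2}\sin\theta$ and $z=w/(4K)$. In terms of modified Bessel functions,
$$w\,\mathbb Ex^2=\chi(z):=2z\Big(1-\frac{I_1(z)}{I_0(z)}\Big),\qquad\chi'=2(1-\chi)+\frac{\chi^2}{2z}.$$
The recurrence $I_0/I_1=2/z+I_2/I_1\le2/z+z/4$ gives
$$\chi(z)\le\frac{2z(z^2-4z+8)}{z^2+8}.$$
This bound is below $5/4$ for $z\le3/2$, because $8z^3-37z^2+64z-40$ is increasing and is negative at $3/2$. It also gives $\chi(3/2)\le51/41$.

On $[3/2,25/16]$, we have $\chi'<1/30$ whenever $51/41\le\chi\le5/4$. Thus $\chi\le51/41+1/480<5/4$ on this interval. For $z>25/16$, the equality $\chi=5/4$ would force $\chi'<0$. So $\chi$ never reaches $5/4$. ∎

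Let $H=L$ and $M\ge2L+5$. Then $\ell_k=k$ and $s_k=\nu$ for all $k$. With $Q'$ a uniform $M\times\nu$ orthonormal frame,
$$m(V)=\mathbb E\,e^{-\|VQ'\|^2/2}=\mathbb E\,e^{-\operatorname{tr}(XX^\top VV^\top)/2}. \tag{12}$$
Here $X$ is an $L\times\nu$ corner of a Haar orthogonal matrix of size $M=L+\nu$. Its density is proportional to $\det(I-XX^\top)^{-1/2}$ on $\|X\|_{\rm op}<1$ (Eaton, 1989, Chapter 7).

By invariance and continuity, we may take $VV^\top=\operatorname{diag}(w)$ with all $w_j>0$. Let $x_j$ be the rows of $X$, and let $\langle\cdot\rangle$ be the expectation tilted by the exponential in (12). Put $\beta_j=\langle\|x_j\|^2\rangle$, so that $\|\nabla\log m\|^2=\sum_jw_j\beta_j^2$.

Let $\Delta_j$ be the Laplacian in row $j$ of $V$. Differentiating the two forms in (12) gives
$$\frac{\Delta_jm}{m}=w_j\beta_j-\nu=w_j\langle\|x_j\|^4\rangle+\sum_{l\ne j}w_l\langle(x_l\cdot x_j)^2\rangle-M\beta_j. \tag{13}$$

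Given the other rows, each row has a density of the form in Lemma 7. So the sum over $l$ is at most $\frac54(L-1)\beta_j$.

Next condition on the other rows and on the direction of $x_j$. Weighting the law of $\|x_j\|$ by $\|x_j\|^2$ gives the radial law of Lemma 7 in dimension $\nu+2$, with $K$ a multiple of the identity. Hence $w_j\langle\|x_j\|^4\rangle\le\frac54(\nu+2)\beta_j$. Combining these bounds,
$$\frac{\Delta_jm}{m}\le\frac{M+5}{4}\beta_j\le\frac\nu2\beta_j.$$

If $w_j\beta_j\le\nu$, then $\Delta_jm\le0$ by (13). Otherwise $2\Delta_jm/m\le\nu\beta_j\le w_j\beta_j^2$. Summing over $j$ shows that the bracket in (3) is nonpositive. ∎

### C.3 Theorem 2(c)

Here $\kappa=s$ by (11), and $s_1=\nu\in\{0,1\}$. Put $\chi_j=w_ja_j$. By Lemma 6, these numbers lie in $[\nu,s_L]$ and sum to $|s|>0$. Moreover,
$$\mathcal Q=\sum_j\frac{\chi_j(2-\chi_j)}{w_j}.$$

Fix distinct $w_2,\dots,w_L$, and let $w_1\downarrow0$. The terms with $j>1$ stay bounded. Since $s^*=\nu s$, equation (8) becomes
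$$2w_1\partial_1\chi_1=\chi_1(\chi_1-\nu)-w_1r,\qquad r=\sum_{l>1}\frac{\chi_l-\chi_1}{w_l-w_1}=O(1).$$
With $y=-\log w_1$, this reads $d\chi_1/dy=-\chi_1(\chi_1-\nu)/2+O(e^{-y})$. As $\chi_1\ge\nu$, it follows that $\chi_1\to\nu$. If $\nu=1$, then $\mathcal Q\to\infty$.

If $\nu=0$, then $\liminf r>0$. By convexity, $a_1$ increases as $w_1\downarrow0$. If it stayed bounded, then $2\partial_1\chi_1=a_1\chi_1-r$ would be negative near zero. This is impossible, since $\chi_1\ge0$ and $\chi_1\to0$. So $a_1\to\infty$, and again $\mathcal Q\to\infty$.

In both cases Lemma 5 rules out minimaxity. ∎

## Appendix D. Proof of Theorem 4

Put $b=\lfloor\varepsilon L\rfloor+1$ and $n=\log(L/b)$. We first choose $\varepsilon$ small, and then choose $L_0$ so that $\log(8L^2)\le b\le2\varepsilon L$ for $L\ge L_0$. In this way $n$ and $b$ can be made larger than any given absolute constant. Below, $C$ denotes positive absolute constants.

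Suppose that $\widehat U$ is minimax. By Lemma 5,
$$2\Delta\pi/\pi\le\Gamma(w):=\sum_jw_ja_j^2\qquad\text{for all }w\in(0,\infty)^L. \tag{14}$$

**Step 1: The levels.** At least three rays start at or below $b$. Hence $\ell_k\le b+k/3$ and $s_k\ge2k/3-b$. Since $\nu<b$,
$$s_k\ell_k\le b\ell_k+(k-\ell_k)\ell_k\le\tfrac29k^2+\tfrac23bk+b^2.$$
Substituting into (4) gives
$$\kappa_k\ge\tfrac19k^2-2bk-b^2\ge\tfrac1{10}k^2-91b^2.$$
Take $\phi_k=\binom{k-1}{2}$, for which $\sum_{i<k}\phi_i=\phi_k(k-3)/3$. Then
$$\kappa_k\ge\phi_k/5-91b^2,\qquad\phi_k^*=(\nu+k/3-\ell_k)\phi_k\ge-b\phi_k. \tag{15}$$

**Step 2: A gradient bound.** On functions of distinct squared singular values, the Laplacian is
$$\Delta=\sum_j\big\{4w_j\partial_j^2+2(\nu+1+2g_j)\partial_j\big\},\qquad g_j=\sum_{l\ne j}\frac{w_j}{w_j-w_l}.$$
Inequality (14) says that $\Gamma\le-2\Delta\log\pi$. Convexity of $\log\pi$ then gives $\Gamma\le2\sum_ja_j(\nu+1+2g_j)$. By the Cauchy-Schwarz inequality,
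$$\Gamma\le\sum_j\frac{8b^2+32g_j^2}{w_j}=\sum_j\frac{8b^2}{w_j}+32\sum_{j\ne l}\frac{w_j}{(w_j-w_l)^2}.$$
The cross terms in $g_j^2$ cancel because the cyclic sum of $w_j/\{(w_j-w_l)(w_j-w_i)\}$ is zero.

Call $w$ *regular* if $w_j=x_j^3$, where the $x_j$ are distinct multiples of $1/2$ in $(b,2L]$. For such points,
$$\frac{w_j}{(w_j-w_l)^2}\le\frac1{x_j(x_j-x_l)^2}.$$
Therefore
$$\Gamma(w)\le C+C\sum_j\frac1{x_j}\le Cn\qquad\text{for every regular }w. \tag{16}$$

From now on, fix $x_j=b+j$ and $w_j=x_j^3$. Put $v_j=[\phi]_j>0$ and $u_j=w_jv_j$. Lemma 6(i) and (iv), together with (14)–(16), give
$$\sum_jv_j\le Cn,\qquad\sum_ju_j=\binom L3. \tag{17}$$

**Step 3: The derivative term in (8).** Let $x_j>4b$. Form $w'$ from $w$ by replacing $x_j$ with $x_j'=\lfloor x_j/2\rfloor+1/2$. Then $w'$ is regular, and $w_j/8\le w_j'\le w_j/4$.

Every integer in $[x_j'/2,x_j']$ occurs among the $x_l$. For those indices, $a_l(w')\ge a_j(w')$ by Lemma 6(ii). So (16) implies $x_j^4\,a_j(w')^2\le Cn$. By convexity,
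$$\log\frac{\pi(w')}{\pi(w)}\le\tfrac12a_j(w')\,w_j\le C\sqrt n\,x_j.$$

Lemma 6(i) gives $v_j(w')\le8L^2/w_j$ and $u_j\le L^2$. Since $\pi v_j$ is log-convex in $w_j$, comparison with the secant from $w'$ yields
$$-w_j\,\partial_j\log(\pi v_j)\le C\sqrt n\,x_j+\tfrac43\log\frac{8L^2}{u_j}.$$
Now use $\log(8L^2)\le x_j$ and $u_j\log(1/u_j)\le1$. We obtain
$$-\frac{2\,\partial_j(\pi u_j)}{\pi}=-2v_j-2v_jw_j\,\partial_j\log(\pi v_j)\le C\sqrt n\,x_jv_j+\frac3{w_j}.$$
Combining this with (8) and (15),
$$\sum_{l\ne j}\frac{u_j-u_l}{w_j-w_l}\le C\sqrt n\,x_jv_j+\frac3{w_j}\qquad(x_j>4b). \tag{18}$$

**Step 4: Summation over scales.** For $0<\eta\le1/2$, put
$$\psi(y)=y^{\eta-1}(1-4b/y)_+,\qquad z_l=\max\{x_l,4b\}^\eta.$$
Multiply (18) by $\psi(x_j)$ and sum over $j$. Collecting the coefficient of each $v_l$ gives
$$\sum_l\rho_lv_l\le C\sqrt n\sum_lz_lv_l+1,\qquad\rho_l=\sum_{j\ne l}\frac{\{\psi(x_l)+\psi(x_j)\}\,x_l^3}{x_l^3-x_j^3}. \tag{19}$$
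We claim that, uniformly in $\eta$,
$$\rho_l\ge\frac{z_l-(4b)^\eta}{\eta}-Cz_l. \tag{20}$$

Write $x=x_l$ and $y=x_j$. Terms with $y>x$ are nonpositive. For a lower bound, we may therefore extend the sum to all integers $y>b$ other than $x$.

If $x\le4b$, only $y>4b$ contributes. Each such term is at least $-(4b)^3y^{\eta-4}$. Their sum is at least $-C(4b)^\eta$, which proves (20) in this case.

If $x>4b$, split the sum into three ranges.

- For $y>3x/2$, each term is at least $-Cx^{\eta+2}y^{-3}$. These terms total at least $-Cx^\eta$.
- For $0<|y-x|\le x/2$, the term is $q(y)/(x-y)$, where
$$q(y)=\frac{\{\psi(x)+\psi(y)\}x^3}{x^2+xy+y^2}.$$
On this range, $q$ has Lipschitz constant at most $Cx^{\eta-1}$. Pairing $y=x-i$ with $y=x+i$ gives a total of at least $-Cx^\eta$.
- For $y<x/2$, each term is at least $\psi(y)$. These terms total at least
$$\sum_{4b<y\le x}y^{\eta-1}-4b\sum_{y>4b}y^{\eta-2}-\sum_{x/2\le y\le x}y^{\eta-1}\ \ge\ \frac{x^\eta-(4b)^\eta}{\eta}-Cx^\eta.$$

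This proves (20).

**Step 5: The contradiction.** By (19) and (20), there is an absolute constant $C_1\ge1$ such that
$$\Big(\frac1\eta-C_1\sqrt n\Big)\sum_lz_lv_l\le\frac{(4b)^\eta}{\eta}\sum_lv_l+1.$$
Choose $\eta=1/(2C_1\sqrt n)$. The first part of (17) gives
$$\sum_lz_lv_l\le Cn\,b^\eta.$$
On the other hand, $z_l/w_l\ge(2L)^{\eta-3}$. The second part of (17) gives
$$\sum_lz_lv_l\ge(2L)^{\eta-3}\binom L3\ge\frac{L^\eta}{C}.$$
Hence
$$\exp\Big(\frac{\sqrt n}{2C_1}\Big)=\Big(\frac Lb\Big)^\eta\le Cn.$$
This is false once $n$ exceeds an absolute constant, which holds when $\varepsilon$ is small enough. No constant above depends on $N$ or on the other inner dimensions. ∎
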